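# A Divisor-Sum Law for the Order of the Age of Information Distribution in the $M/M/I_{\max}/I_{\max}^*$ System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of information (AoI) measures how old the freshest status known to a receiver is. Rizk and Le Boudec derived its stationary distribution for a Poisson sender whose messages have independent exponential delays, may overtake each other, and are limited by a window of $I$ outstanding informative messages. Their solution rests on a linear system with about $I^2$ unknowns. In this paper, we determine how far an exact description of this distribution can be compressed. For all rates, the age is distributed as the absorption time of a Markov chain with
$$N(I)=I+1+\sum_{r=1}^{I}\lfloor I/r\rfloor=I\ln I+O(I)$$
transient states in series. For every $I$ and all but finitely many ratios of sending rate to delivery rate, no Markov chain and no matrix-exponential representation is smaller. For every ratio, dimension at least $I\ln I-CI$ is necessary, where $C$ is an absolute constant. If the sending rate depends on the number of outstanding informative messages, the minimal size is generically $(I+1)(I+2)/2$.

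## I. Introduction

A controller that acts on remote sensor data needs this data to be recent. The age of information (AoI) [1] expresses this requirement as the time since the generation of the freshest received message. Guarantees on the age usually concern its quantiles, so its whole distribution is of interest.

This distribution is hard to obtain when messages overtake each other, because one delivery can make many messages in transit obsolete. Rizk and Le Boudec [2] computed it for a window flow controlled sender, a model they call $M/M/I_{\max}/I_{\max}^*$. We write $I=I_{\max}$. Using Palm calculus and time reversal, they reduce the backward part of the problem to a linear system with $I(I+1)$ unknowns. The resulting density is a sum of exponentials multiplied by polynomials, whose degrees and coefficients are left to numerical computation.

Other exact methods, such as stochastic hybrid systems (SHS) [3] and absorbing Markov chains [4], also end in a linear system. For the related Erlang loss model, the chain in [4] is again of quadratic size. We ask how much of this size is due to the method and how much is forced by the distribution itself.

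This work differs from [2]–[4] in three ways. (i) Our lower bounds concern the distribution, so they hold for every exact linear representation of it. (ii) The states of our minimal chain do not describe the contents of the channel. They come from a quadratic recursion that removes all but $O(I\log I)$ of the expected poles and keeps all weights nonnegative. (iii) For generic rates we obtain the exact degree of every polynomial in the density.

For the stationary system with sending rate $\lambda$ and delivery rate $\mu$, we prove the following.

- For all $\lambda,\mu>0$, the age is represented by a series of $N(I)$ exponential stages (Theorem IV.2).
- For each $I$ and all but finitely many $\lambda/\mu$, this is exactly minimal, even among matrix-exponential representations. The age at informative arrivals then has order exactly $N(I-1)$ (Theorem V.2).
- For all $\lambda,\mu>0$, including rates that vary with $I$, the order is at least $I\ln I-CI$ (Theorem V.3).
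- For generic state-dependent sending rates, the order is exactly $(I+1)(I+2)/2$ (Theorem V.4).

## II. Problem Statement and System Model

We use the model of [2]. Messages are generated by a Poisson process of rate $\lambda$. Accepted messages have independent exponential delays of rate $\mu$. A message in transit is *informative* as long as no younger message has been received. The sender knows the number $Z_t$ of informative messages in transit and drops new messages while $Z_t=I$, where $I\ge1$. The age $X_t$ is $t$ minus the largest timestamp received by time $t$.

We write $X$ for the stationary age and $X^\circ$ for the age just after a typical informative arrival at the receiver. A change of time unit does not affect the size of a representation. Hence we set $\mu=1$ in all derivations, so that $\lambda$ stands for $\lambda/\mu$.

The *matrix-exponential order* $\operatorname{ord}_{\rm ME}(X)$ is the least $\nu$ such that the density of $X$ is $\boldsymbol\alpha e^{\mathbf Mx}\boldsymbol\beta$ for a $\nu\times\nu$ matrix $\mathbf M$ and vectors $\boldsymbol\alpha,\boldsymbol\beta$, without sign restrictions. The *phase-type order* $\operatorname{ord}_{\rm PH}(X)$ is the least number of transient states of a continuous-time Markov chain whose absorption time is distributed as $X$. Our problem is to determine both.

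The Laplace-Stieltjes transform (LST) $\boldsymbol\alpha(s-\mathbf M)^{-1}\boldsymbol\beta$ has at most $\nu$ poles, counted with multiplicity. Therefore
$$\#\{\text{poles of }\mathbb E[e^{-sX}]\}\le \operatorname{ord}_{\rm ME}(X)\le \operatorname{ord}_{\rm PH}(X).\tag{1}$$
The pole count likewise bounds the dimension of any system $(s-\mathbf M)\mathbf u=\boldsymbol\beta$ with constant $\mathbf M,\boldsymbol\beta$ from which the LST is read off linearly, as in the SHS method.

For a formal power series $f(z)$, both $f_k$ and $[z^k]f$ denote the coefficient of $z^k$. Empty products equal $1$.

## III. A Power Series Approach to the AoI

### A. The Underlying Queuing Model

The chain $Z_t$ moves from $n<I$ to $n+1$ at rate $\lambda$, and from $n$ to each smaller state at rate $1$ [2]. Balancing the flows across a cut gives $\lambda\,\mathbb P[Z=n-1]=n\,\mathbb P[Z\ge n]$, hence
$$T_n:=\mathbb P[Z\ge n]=\prod_{i=1}^n\frac{\lambda}{\lambda+i},\qquad 0\le n\le I.\tag{2}$$

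Call a message *old* if it was generated before time $0$, and *fresh* otherwise. This marking is also used in [5]. Let $D$ be the time of the first fresh delivery. Until $D$, the numbers $(j,k)$ of old and fresh informative messages form a Markov chain on $\{j+k\le I\}$ with the transitions

- $(j,k)\to(j,k+1)$ at rate $\lambda$, if $j+k<I$;
- $(j,k)\to(j',k)$ at rate $1$, for each $0\le j'<j$;
- absorption at rate $k$.

This chain is acyclic and has $(I+1)(I+2)/2$ transient states.

We start it on the states $(j,0)$ and denote by $v_i$ the initial mass of $\{j\ge i\}$. We allow $v_0<1$ and put $v_i=v_0$ for $i<0$. Let $F_{i,k}(s)$ be the Laplace transform in $x$ of the mass found at time $x$ in the states $(j,k)$ with $j\ge i$. Then $S(s):=\sum_{k=0}^IF_{0,k}(s)$ is the transform of the surviving mass.

**Lemma III.1.**

1. For $v_i=T_i$ we have $\mathbb E[e^{-sX}]=1-sS(s)=\sum_k kF_{0,k}(s)$.
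2. For $I\ge2$, $\mathbb E[e^{-sX^\circ}]$ is a positive constant times $S(s+1)$, where $S$ is computed for window $I-1$ and $v_i=T_i-T_I$.

*Proof.* Almost surely, $X_x>x$ if and only if $D>x$. By stationarity, $X$ is distributed as $D$. The two expressions come from the survival function and the absorption rate, respectively.

For the second part, tag a generated message. As generation is Poisson, it is accepted and finds $j\ge i$ informative messages with probability $T_i-T_I$. While it remains informative and in transit, it occupies one slot. The older and younger messages then evolve as the chain above with window $I-1$. The tagged message is informative on arrival exactly when its independent delay, of density $e^{-x}$, ends before that chain is absorbed. So the density of $X^\circ$ is proportional to $e^{-x}$ times the surviving mass. ∎

For $I=1$, $X^\circ$ is exponential and has order $N(0)=1$.

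### B. Solving the Chain

Put $\sigma=s+\lambda+I$, and for $r,k\ge0$ let
$$b_r=\frac{\lambda}{\sigma-r},\qquad \pi_k=b_0b_1\cdots b_k .$$
The index $r$ will count free slots in the window. We define
$$\Phi^{(c)}=\sum_{k\ge0}b_c\cdots b_{c+k}\,z^k,\qquad Q=\frac1{1-z}-\Phi^{(0)},$$
$$V=\sum_{k\ge0}\pi_kv_{I-k}\,z^k,\qquad E=\sum_{k\ge0}z^k\sum_{i=0}^k b_i\cdots b_k .$$

**Theorem III.2.** For $0\le k\le I$ and $c=I-k$,
$$\lambda F_{0,k}=[z^k]\,\Phi^{(c)}\frac VQ+v_0\,b_c\cdots b_I .\tag{3}$$
Consequently,
$$\lambda S(s)=[z^I]\;E\Big(v_0+\frac VQ\Big).\tag{4}$$

*Proof.* Let $B_k=F_{I-k,k}$, which belongs to the single state with a full window and $k$ fresh messages. Put $B_{-1}=0$ and $W_k=B_k-B_{k-1}$.

From any state of the set $\{(j,k):j\ge i\}$, deliveries lead out of the set at the same total rate $i+k$. Arrivals act at rate $\lambda$ on every state whose window is not full. The transformed forward equations are therefore
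$$(s+\lambda+i+k)F_{i,k}=\lambda F_{i,k-1}+\lambda W_k,$$
where the convention $F_{i,-1}=v_i/\lambda$ accounts for the initial mass. With $c=I-i-k$, iteration in $k$ gives
$$F_{i,k}=\sum_{l=0}^kb_c\cdots b_{c+k-l}\,W_l+b_c\cdots b_{c+k}\,\frac{v_i}\lambda .\tag{5}$$

For $c=0$ the left side is $B_k=\sum_{l\le k}W_l$, so
$$\sum_{l\le k}(1-\pi_{k-l})W_l=\pi_kv_{I-k}/\lambda .$$
This says $\lambda W_l=[z^l]V/Q$ for $l\le I$. Taking $i=0$ in (5) proves (3). Summing (3) over $k$ proves (4), because $\sum_{k=l}^Ib_{I-k}\cdots b_{I-l}=E_{I-l}$. ∎

## IV. Constructing a Small Markov Chain

The expression (3) involves subtractions, and it contains $b_0$, whose pole $-\lambda-I$ is not an eigenvalue of the chain. We now remove both.

### A. A Positive Recursion

Define series $H$, $K$ and $U^{(c)}$ by
$$\frac{\lambda}{\Phi^{(0)}}=\sigma(1-H),\qquad K=\sigma H-\lambda z,\qquad U^{(c)}=\frac{\Phi^{(c)}}{\Phi^{(0)}} .$$
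Then $H(0)=K(0)=0$ and
$$(1-z)Q=\Phi^{(0)}\,\frac{s+I-K}{\lambda}.\tag{6}$$

For $c\ge0$, let $\mathcal C_c$ be the following set of series. The coefficient of $z^k$ must be a linear combination, with nonnegative weights independent of $s$, of monomials $\prod_{r\ge1}b_r^{m_r}$ that satisfy
$$r\,m_r\le k\quad(r<c),\qquad r\,m_r\le k+c\quad(r\ge c).$$
Note that $b_0$ is not allowed. Each $\mathcal C_c$ is closed under sums, and $\mathcal C_0\,\mathcal C_c\subseteq\mathcal C_c$.

**Lemma IV.1.** We have $K,H\in\mathcal C_0$ and $U^{(c)}\in\mathcal C_c$. For $c\ge1$, also $b_0U^{(c)}\in\mathcal C_c$.

*Proof.* Let $\mathcal L_cf=(\sigma-c)f-zf'$. This operator multiplies $f_k$ by $\lambda/b_{c+k}$, so
$$\mathcal L_c\Phi^{(c)}=\lambda+\lambda z\Phi^{(c)}.$$
Write $U=U^{(c)}$. Taking logarithmic derivatives in the definitions gives
$$zH'=(1-H)K,\qquad zU'=-cU+\sigma(1-H)(U-1).$$
Using $\sigma H=\lambda z+K$ and $b_0=\lambda/\sigma$, we obtain
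$$\mathcal L_0K=\lambda z+(\lambda z+K)K,\qquad \mathcal L_0H=\lambda z+KH,\tag{7}$$
$$\mathcal L_c(U-1)=c+(\lambda z+K)(U-1),\qquad \mathcal L_c(b_0U)=\lambda+\lambda H(U-1).\tag{8}$$
We treat $K$, $H$, $U-1$ and $b_0U$ in this order, each by induction on the degree $k$.

In (7), let $k\ge1$. The coefficient of $z^k$ on the right involves only coefficients of $K$ and $H$ of index less than $k$. It therefore obeys the bounds of $\mathcal C_0$ and does not contain $b_k$. Solving for the left side multiplies it by $b_k/\lambda$. This sets $m_k=1$, which is allowed.

In (8), let $c\ge1$. Apart from a nonnegative constant, the coefficient of $z^k$ on the right is a sum of products. Each has a coefficient of index $i\in[1,k]$ of a series in $\mathcal C_0$, and the coefficient of index $k-i$ of $U-1$. The product obeys the bounds of $\mathcal C_c$. Neither factor contains $b_{c+k}$, since $i<c+k$ and $c+k-i<c+k$. Multiplying by $b_{c+k}/\lambda$ sets $m_{c+k}=1$, which is allowed.

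Finally, $U^{(0)}=1$. ∎

### B. The Series Representation

**Theorem IV.2.** Let $\lambda,\mu>0$ and $N=N(I)$. Let $\gamma_1\le\dots\le\gamma_N$ be the sorted list containing

- the rate $I\mu$, repeated $I+1$ times;
- for each $r=1,\dots,I$, the rate $\lambda+(I-r)\mu$, repeated $\lfloor I/r\rfloor$ times.

There is a probability vector $(w_1,\dots,w_N)$ such that
$$\mathbb E[e^{-sX}]=\sum_{l=1}^Nw_l\prod_{i=l}^N\frac{\gamma_i}{s+\gamma_i}.\tag{9}$$
Thus $X$ is distributed as the time to traverse $N$ exponential stages in series from a random entry stage, and $\operatorname{ord}_{\rm PH}(X)\le N(I)$. Likewise, $\operatorname{ord}_{\rm PH}(X^\circ)\le N(I-1)$.

*Proof.* We first show that each $F_{0,k}$ is a nonnegative combination of monomials
$$(s+I)^{-m_0}\prod_{r\ge1}b_r^{m_r},\qquad m_0\le I+1,\quad r\,m_r\le I.\tag{10}$$
By linearity, we may start the chain with unit mass in $(I-d,0)$, where $0\le d\le I$. Put
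$$H^{(d)}=z^d\,b_0\cdots b_{d-1}\,U^{(d)},\qquad P^{(d)}=\sum_{0\le i<d}b_1\cdots b_i\,z^i .$$
Then $V=H^{(d)}\Phi^{(0)}$ and $1-H^{(d)}=b_0P^{(d)}/\Phi^{(0)}$.

Clearly $P^{(d)}\in\mathcal C_0$. Also $H^{(d)}\in\mathcal C_0$. This is trivial for $d=0$. For $d\ge1$, Lemma IV.1 shows that its monomials in degree $d+l$ satisfy $rm_r\le r+l$ for $r<d$, and $rm_r\le d+l$ for $r\ge d$.

By (6),
$$\frac VQ=H^{(d)}\Big(\frac{\lambda}{\Phi^{(0)}(s+I-K)}-1\Big).$$
Substituting in (3), with $c=I-k$, gives
$$F_{0,k}=[z^k]\Big(\frac{H^{(d)}U^{(c)}}{s+I-K}+\frac{\Theta}{\lambda}\Big),\tag{11}$$
where
$$\Theta=\begin{cases}b_0U^{(c)}P^{(d)},&c\ge d,\\[2pt] z^{d-c}\,b_c\cdots b_{d-1}\;b_0U^{(d)}P^{(c)},&c<d.\end{cases}$$
For $c\ge d$ we used $b_c\cdots b_I=[z^k]\Phi^{(c)}$. For $c<d$ we used
$$b_c\cdots b_I=[z^k]\,z^{d-c}b_c\cdots b_{d-1}\Phi^{(d)},\qquad H^{(d)}\Phi^{(c)}=z^{d-c}b_c\cdots b_{d-1}\Phi^{(d)}H^{(c)}.$$

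The first term of (11) equals $\sum_{p\ge0}(s+I)^{-p-1}K^pH^{(d)}U^{(c)}$. Only $p\le k\le I$ contributes, and $K^pH^{(d)}U^{(c)}\in\mathcal C_c$. Since $k+c=I$, this term satisfies (10).

For the second term there are three cases.

- If $\min(c,d)=0$, then $\Theta=0$.
- If $c\ge d\ge1$, then $\Theta\in\mathcal C_c$, and (10) follows as before.
- If $1\le c<d$, we take the coefficient of index $I-d$ of a series in $\mathcal C_d$ and multiply it by $b_c\cdots b_{d-1}$. This gives $rm_r\le I-d+r\le I$ for $r<d$, and $rm_r\le I$ for $r\ge d$.

This proves (10).

Write $\psi_i=\gamma_i/(s+\gamma_i)$. By Lemma III.1, $\mathbb E[e^{-sX}]=\sum_kkF_{0,k}$ is a nonnegative combination of products $\prod_{i\in J}\psi_i$ with $J\subseteq\{1,\dots,N\}$. Setting $s=0$ shows that the weights sum to $1$. Letting $s\to\infty$ shows that $J=\emptyset$ has weight $0$.

We finish with Cumani's reduction [6]. If $i\in J$, $i<N$ and $i+1\notin J$, substitute the convex combination
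$$\psi_i=\frac{\gamma_i}{\gamma_{i+1}}\,\psi_{i+1}+\Big(1-\frac{\gamma_i}{\gamma_{i+1}}\Big)\psi_i\psi_{i+1}.$$
Both new index sets have a larger sum of elements than $J$. Hence the process ends, and it ends with sets of the form $\{l,\dots,N\}$. This is (9).

For $X^\circ$, apply the same argument to $\sum_kF_{0,k}(s+1)$ with window $I-1$. ∎

The weights are computable from (4). They are the coordinates of the polynomial $(1-sS(s))\prod_{i}(1+s/\gamma_i)$ in the triangular basis $\prod_{i<l}(1+s/\gamma_i)$, $l=1,\dots,N$.

## V. Lower Bounds on the Order

### A. The Leading Coefficient at a Pole

By (1) and Lemma III.1, it suffices to count the poles of $S$. Fix $1\le r\le I$ with $r\ne\lambda$. Let $s_r=-(\lambda+I-r)$ be the pole of $b_r$, and write
$$I=mr+q\quad(0\le q<r),\qquad n=I-r,\qquad a=\frac{\lambda^r}{r!},\qquad \varepsilon_l=\sum_{i=0}^l\frac{\lambda^i}{i!}.$$
Note that $q\le n$.

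Each series $f\in\{E,V,Q\}$ has the form $f=\bar f+b_rz^r\tilde f$, where $\bar f$ and $\tilde f$ do not involve $b_r$. We evaluate $\bar f$ and $\tilde f$ at $s=s_r$, where $b_i=\lambda/(r-i)$ for $i\ne r$. There $\pi_{r-1}=a$ and $b_{r+1}\cdots b_{r+i}=(-\lambda)^i/i!$, so
$$\tilde Q=-ae^{-\lambda z},\qquad \tilde E=\varepsilon_re^{-\lambda z},\qquad \tilde V=a\sum_{i\ge0}\frac{(-\lambda z)^i}{i!}\,v_{n-i}.\tag{12}$$
Moreover $\bar Q(0)=1-\lambda/r\neq0$. Put $h=ae^{-\lambda z}/\bar Q$ and
$$\Psi=\begin{cases}h^{m-2}\,(\tilde E+h\bar E)\,(\tilde V+h\bar V)/\bar Q,&m\ge2,\\[2pt] \tilde E\,(v_0+\bar V/\bar Q)+\bar E\,(\tilde V+h\bar V)/\bar Q,&m=1.\end{cases}\tag{13}$$

**Lemma V.1.** For $r\neq\lambda$, $S$ has a pole of multiplicity $m=\lfloor I/r\rfloor$ at $s_r$ if $[z^q]\Psi\ne0$. Otherwise the multiplicity is smaller.

*Proof.* Put $y=b_rz^r$. For $s$ near $s_r$, and with $h=-\tilde Q/\bar Q$,
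$$\frac VQ=\frac{\bar V}{\bar Q}+\sum_{l\ge1}y^l\,h^{l-1}\,\frac{\tilde V+h\bar V}{\bar Q}.$$
Thus (4) is a polynomial in $b_r=\lambda/(s-s_r)$ of degree at most $m$, with coefficients analytic at $s_r$. At $s_r$, the coefficient of $y^m$ in $E(v_0+V/Q)$ is $\Psi$. Hence the coefficient of $b_r^m$ in (4) is $[z^{I-mr}]\Psi$. ∎

### B. The Exact Order

**Theorem V.2.** For every $I\ge1$ there is a finite set $\mathcal E_I$ of algebraic numbers such that, for $\lambda/\mu\notin\mathcal E_I$,
$$\operatorname{ord}_{\rm ME}(X)=\operatorname{ord}_{\rm PH}(X)=N(I),\qquad \operatorname{ord}_{\rm ME}(X^\circ)=\operatorname{ord}_{\rm PH}(X^\circ)=N(I-1).$$
For these ratios, the density of $X$ is
$$\rho_0(x)\,e^{-I\mu x}+\sum_{r=1}^I\rho_r(x)\,e^{-(\lambda+(I-r)\mu)x},$$
with polynomials of exact degrees $\deg\rho_0=I$ and $\deg\rho_r=\lfloor I/r\rfloor-1$.

*Proof.* In both parts of Lemma III.1, for $i$ from $0$ up to the window size, $v_i$ is positive and is a rational function of $\lambda$ over $\mathbb Q$. Also $v_i\sim\lambda^i/i!$ as $\lambda\to0$. We use only these properties, so one argument covers $X$ and $X^\circ$. We denote the window by $I$ in both cases and exclude $\lambda\in\{1,\dots,I\}$. The points $-I,s_1,\dots,s_I$ are then distinct.

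At $s=-I$, all of $b_0,\dots,b_I$ are finite and $Q_0=(s+I)/\sigma$ has a simple zero. The most singular term of (4) is
$$E_0V_0\,(-Q_1)^I/Q_0^{I+1}.$$
At this point $E_0=1$, $V_0=v_I>0$ and $Q_1=-1/(\lambda-1)\neq0$. So the multiplicity is $I+1$.

At $s_r$, the number $[z^q]\Psi$ is a rational function of $\lambda$ over $\mathbb Q$. We show that it is not identically zero by letting $\lambda\to0$. Coefficientwise modulo $z^{q+1}$,
$$\bar Q\to\frac1{1-z},\qquad \bar E=O(\lambda),\qquad \tilde E\to1,\qquad \bar V=O(\lambda^{I+1}),$$
$$h=a\,(1-z+o(1)),\qquad \tilde V=a\,\frac{\lambda^n}{n!}\big((1-z)^n+o(1)\big).$$
For $m\ge2$, (13) gives
$$[z^q]\Psi\sim(-1)^q\binom{n+m-1}{q}a^{m-1}\frac{\lambda^n}{n!},$$
and the binomial coefficient is nonzero because $q\le n$. For $m=1$, (12) and (13) give
$$[z^q]\Psi=v_0\,\varepsilon_r\frac{(-\lambda)^q}{q!}+O(\lambda^{I+1}),$$
which is nonzero for small $\lambda$ because $q<I$.

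Each of these rational functions therefore has finitely many zeros, all algebraic. Outside them, $S$ has $N(I)$ poles by Lemma V.1. The orders follow from (1) and Theorem IV.2. The degrees follow by partial fractions. ∎

Exceptional ratios do exist. Let $I\ge2$, $r=1$ and $v=T$. Then $q=0$ and
$$(\tilde V+h\bar V)(0)=\lambda\Big(T_{I-1}+\frac{\lambda T_I}{1-\lambda}\Big).$$
This vanishes at $\lambda=I/(I-1)$, so $\operatorname{ord}_{\rm ME}(X)<N(I)$ at that ratio.

### C. A Bound for All Rates

Theorem V.2 leaves open whether a special ratio, possibly depending on $I$, allows a much smaller description. The next theorem excludes this.

**Theorem V.3.** There is an absolute constant $C$ such that, for all $I\ge1$ and all $\lambda,\mu>0$,
$$I\ln I-CI\le\operatorname{ord}_{\rm ME}(X)\le\operatorname{ord}_{\rm PH}(X)\le N(I).$$

*Proof.* Lemma IX.1 in the appendix gives an absolute integer $M_0$ such that $[z^q]\Psi\ne0$ whenever $M_0\le r\le I/M_0$ and $r\notin(\lambda/2,2\lambda)$. Each such $r$ contributes a pole of multiplicity $\lfloor I/r\rfloor\ge I/r-1$.

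The sum of $1/r$ over $[M_0,I/M_0]$ is at least $\ln I-O(1)$. Its sum over $(\lambda/2,2\lambda)$ is at most $1+\ln4$. The lower bound now follows from (1), and the upper bound is Theorem IV.2. ∎

### D. State-Dependent Sending Rates

Suppose that the sender transmits at rate $\lambda_n>0$ while $Z_t=n<I$, and put $\lambda_I=0$. Arbitrarily small changes of this kind can restore the quadratic size.

**Theorem V.4.** Fix $I$ and $\mu$. For all $(\lambda_0,\dots,\lambda_{I-1})\in(0,\infty)^I$ outside the zero set of a nonzero polynomial,
$$\operatorname{ord}_{\rm ME}(X)=\operatorname{ord}_{\rm PH}(X)=\frac{(I+1)(I+2)}2 .$$

*Proof.* The chain of Section III-A, with arrival rate $\lambda_{j+k}$, still represents $X$. This gives the upper bound.

The states on level $j+k=n$ have exit rate $\delta_n=\lambda_n+n$. Assume that these rates are distinct. The transform $S$ is a sum over all paths through transient states. The weight of a path is its initial probability, times its transition rates, times $1/(s+\delta_{j+k})$ for each visited state.

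Only paths that visit all of $(n,0),(n-1,1),\dots,(0,n)$ contribute to the coefficient of $(s+\delta_n)^{-n-1}$. Between two consecutive states of this list, a path makes one arrival and one unit decrease of $j$, in either order. So the coefficient is $\alpha_n\beta_n^{\,n}\chi_n$, where
$$\beta_n=\frac{\lambda_{n-1}}{\delta_{n-1}-\delta_n}+\frac{\lambda_n}{\delta_{n+1}-\delta_n}.$$
The second summand is absent for $n=I$, and the factor $\beta_n^{\,n}$ is absent for $n=0$. The numbers $\alpha_n$ and $\chi_n$ are the total weights, at $s=-\delta_n$, of the path segments before $(n,0)$ and after $(0,n)$.

All three factors are rational in the rates. For $n<I$, let $\lambda_n\to0$, with the other rates fixed so that the exit rates stay distinct in the limit. Since
$$\mathbb P[Z\ge l]=\prod_{i<l}\frac{\lambda_i}{\lambda_i+i+1},$$
the initial mass above $n$ tends to zero. Hence
$$\alpha_n\to\mathbb P[Z\ge n]>0,\qquad \chi_n\to1,\qquad \beta_n\to\frac{\lambda_{n-1}}{\delta_{n-1}-n}\ne0\quad(n\ge1).$$
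For $n=I$ these values hold without a limit.

So none of the $I+1$ coefficients vanishes identically. Outside the zero set of a nonzero polynomial, $S$ has $\sum_{n=0}^I(n+1)$ poles. ∎

For a constant rate and $1\le n\le I-2$ we get $\beta_n=-\lambda+\lambda=0$. This is the simplest instance of the cancellation behind Theorem IV.2.

## VI. Evaluation

The sum $\sum_{r\le I}\lfloor I/r\rfloor$ counts the divisors of all integers up to $I$. Dirichlet's estimate [7, Thm. 3.3] therefore gives
$$N(I)=I\ln I+2\gamma_{\rm E}I+O(\sqrt I),$$
where $\gamma_{\rm E}$ is Euler's constant. Table I lists exact sizes. The window $I=20$ is the one used in the experiments of [2].

**Table I: Sizes of exact descriptions**

| $I$ | Backward system of [2] | Chain of Section III-A | $N(I)$ |
|---:|---:|---:|---:|
| 2 | 6 | 6 | 6 |
| 3 | 12 | 10 | 9 |
| 10 | 110 | 66 | 38 |
| 20 | 420 | 231 | 87 |
| 100 | 10,100 | 5,151 | 583 |
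| 1000 | 1,001,000 | 501,501 | 8,070 |

Two cases can be checked by hand. For $I=1$, (4) gives
$$\mathbb E[X]=S(0)=\frac1\lambda+2-\frac1{\lambda+1},$$
the known mean age of the $M/M/1/1$ queue [8].

The first saving occurs at $I=3$. Start in $(1,0)$ and put $x_r=b_r/\lambda$. Summing over paths gives
$$F_{0,1}=\lambda x_1x_2+\lambda x_2^2(x_1+x_3),$$
with an apparent double pole at $s_2$. Formula (11) gives $\lambda x_1x_2+2\lambda x_1x_2x_3$, which has a simple pole there and still has positive weights. The two agree because $x_2(x_1+x_3)=2x_1x_3$.

## VII. Related Work

The closest work is [2]. The model, the chain $Z_t$, its stationary law and the rationality of the age transform all come from there. That paper identifies the exponential rates in the density, but not their multiplicities. We are not aware of an earlier subquadratic representation or a lower bound for this model.

Mean ages under overtaking were studied for infinitely many servers in [9] and for preemptive parallel servers in [10]. Yates [3] obtains moment generating functions from linear SHS equations. Akar and Ulukus [4] give matrix-exponential and phase-type representations of the age in the Erlang loss system, where obsolete messages keep their servers. Their single-source non-preemptive chain has $c^2+2c$ transient states for $c$ servers. Dadlani et al. [5] use old and fresh messages, as well as a tagged message, for unreliable parallel servers. Lemma III.1 applies these known devices to the model of [2].

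The series form of acyclic phase-type distributions is due to Cumani [6]. In general the phase-type order can exceed the matrix-exponential order and is hard to determine [11]. In our case the positivity in Lemma IV.1 makes the two coincide for generic rates.

The exponents $\lfloor I/r\rfloor$ have a classical counterpart. The sum of the $(-2n)$th powers of the zeros of the Bessel function $J_\nu$ satisfies a quadratic recursion in $n$, and Kishore [12], [13] writes it with denominator $\prod_{r\le n}(\nu+r)^{\lfloor n/r\rfloor}$. The first equation in (7) produces its exponents by the same mechanism.

## VIII. Conclusion

We determined how small an exact description of the age distribution in the $M/M/I_{\max}/I_{\max}^*$ system can be. A series of $I+1+\sum_r\lfloor I/r\rfloor$ exponential stages always suffices. For each window it is minimal at all but finitely many rate ratios, and at every ratio it is minimal up to $O(I)$ states. For generic state-dependent sending rates, the quadratic chain cannot be reduced at all.

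We have not determined the exact order at the exceptional ratios, and the constant in Theorem V.3 is not optimized. Our lower bounds concern exact representations. The number of states needed for a prescribed approximation error remains open.

## IX. Appendix

We use the notation of Section V-A with $v=T$.

**Lemma IX.1.** There is an absolute integer $M_0$ such that $[z^q]\Psi\ne0$ whenever $r\ge M_0$, $m\ge M_0$ and $\kappa:=\lambda/r\notin(1/2,2)$.

The proof occupies the three subsections below. All implied constants are absolute, and $M_0$ is taken large enough for each step. We use $n\ge(m-1)r$ and $I\le2n$.

### A. Factorization of $\Psi$

Only coefficients of index less than $r$ matter. At $s=s_r$ and for $k<r$,
$$\pi_k=\frac{\lambda^{k+1}}{r(r-1)\cdots(r-k)} .$$
We may therefore replace $\bar Q$ and $\bar V$ by
$$\bar Q=\frac1{1-z}-A,\qquad \bar V=\sum_{k<r}\pi_kT_{I-k}z^k,\qquad\text{where } A=\sum_{k<r}\pi_kz^k.$$

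By (2) and (12), $\tilde V\equiv aT_n(1-z)^{\lambda+n}$ modulo $z^r$. Also $\tilde E+h\bar E\equiv e^{-\lambda z}G/\bar Q$, where $G$ is the truncation of $\varepsilon_r\bar Q+a\bar E$ to degrees less than $r$.

For $k<r$ we have $a\bar E_k=\pi_k(\varepsilon_r-\varepsilon_{r-k-1})$, so
$$G_k=\varepsilon_r-\pi_k\varepsilon_{r-k-1}=\sum_{i=0}^r\frac{\lambda^i}{i!}\left(1-\frac{\binom i{k+1}}{\binom r{k+1}}\right).$$
The bracket is the probability that a random $(k+1)$-subset of $r$ items meets a fixed set of $r-i$ items. The union bound gives
$$0<G_k\le(k+1)G_0.\tag{14}$$

By (13), $\Psi$ agrees modulo $z^r$ with a positive multiple of
$$\Omega=e^{-(m-1)\lambda z}(1-z)^{\lambda+n}\,\bar Q^{-m}\,G\,(1-Y),\tag{15}$$
where
$$Y=-\frac{g\,\bar V}{T_n\bar Q},\qquad g=e^{-\lambda z}(1-z)^{-\lambda-n}.$$

### B. Estimates for the Factors

Put $L=m\lambda+n$ and $R=4r/L$. Then $(1+\kappa)R\le4/(m-1)$. We use the submultiplicative norm and the relative deviation
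$$\|f\|=\sum_k|f_k|R^k,\qquad \eta(f)=\|f/f(0)-1\| .$$

From $(r-1)!\ge(r/e)^{r-1}$ we get $(r-1)\cdots(r-k)\ge(r/e)^k$ for $k<r$. Hence
$$\pi_kR^k\le\kappa\Big(\frac{4e}{m-1}\Big)^k.\tag{16}$$
We have $A(0)=\kappa$ and $|\bar Q(0)|=|1-\kappa|\ge(1+\kappa)/3$. Together with (14) and (16), this gives
$$\eta(A),\ \eta(\bar Q),\ \eta(G)=O(1/m),\qquad \|\kappa/\bar Q\|\le4.\tag{17}$$

We claim that
$$Y(0)\ne1\quad\text{and}\quad\eta(1-Y)\le\tfrac12.\tag{18}$$

Put $u=n/\lambda$ and $\varphi=\ln(1+u)$. The series $\ln g=nz+(\lambda+n)\sum_{k\ge2}z^k/k$ has nonnegative coefficients, and $(\lambda+n)R\le4r\le n$. Therefore
$$\ln\|g\|\le2nR=\frac{8ru}{m+u}\le8r\min\Big\{1,\ \frac um,\ \frac{\varphi}{\ln m}\Big\}.\tag{19}$$
The last bound is immediate for $u\ge m$. For $u\le m$ it follows from $\varphi\ge(u/m)\ln(1+m)$, which holds by concavity.

*Case 1: $r\varphi\ge8$.* By (2), $T_{I-k}/T_n\le e^{-(r-k)\varphi}$. For $\ln m\ge16$, (19) gives $\ln\|g\|\le8k+(r-k)\varphi/2$ for every $0\le k<r$. By (16) and (17),
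$$\|Y\|\le4\sum_{k<r}\Big(\frac{4e^9}{m-1}\Big)^ke^{-(r-k)\varphi/2}\le4e^{-4}+O(1/m)\le\tfrac14 .$$
This implies (18).

*Case 2: $r\varphi<8$.* Now $\varphi<1$, so $u\le2\varphi$. Put $\omega=ru=n/\kappa$. Then $\omega\le16$ and $\kappa\ge n/16\ge2$. The number $\theta=\ln(T_n/T_I)$ satisfies
$$\omega/2\le r\varphi\le\theta\le rI/\lambda\le2\omega .$$
Write
$$Y=e^{-\theta}\cdot g\cdot\frac{\bar V}{T_IA}\cdot\Big(1-\frac1{(1-z)A}\Big)^{-1}.$$
Then $Y(0)=e^{-\theta}\kappa/(\kappa-1)>0$, and
$$\ln Y(0)\le-\omega/2+2\omega/n\le-\omega/4 .$$
As $\omega\le16$, this gives $1-Y(0)\ge\omega/17$.

Each of the three nonconstant factors of $Y$ has $\eta=O(\omega/m)$:

- For $g$, this follows from (19).
- For $\bar V/(T_IA)$, use (16), (17) and $0\le T_{I-k}/T_I-1\le e^\theta-1=O(\omega)$. The difference $\bar V/T_I-A$ has no constant term.
- For the last factor, $1/((1-z)A)$ has $\eta=O(1/m)$ and constant term $1/\kappa=\omega/n\le1/2$.

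Hence $\eta(Y)=O(\omega/m)$, and
$$\eta(1-Y)=\frac{Y(0)\,\eta(Y)}{1-Y(0)}=O(1/m).$$
This proves (18).

### C. Nonvanishing of the Coefficient

Let $\zeta=R/2=2r/L$ and $\|f\|_\zeta=\sum_k|f_k|\zeta^k$. Since $k\zeta^{k-1}\le R^{k-1}$, every series with $\eta(f)\le1/2$ satisfies
$$\|f'/f\|_\zeta\le\frac{\eta(f)/R}{1-\eta(f)}\le\frac{\eta(f)}\zeta .$$

By (15), $\Omega'/\Omega=-L+\ell(z)$, where
$$\ell=-\frac{(\lambda+n)z}{1-z}-m\frac{\bar Q'}{\bar Q}+\frac{G'}G+\frac{(1-Y)'}{1-Y}.$$
By (17) and (18),
$$\|\ell\|_\zeta\le\frac{L\zeta}{1-\zeta}+\frac{O(1)}\zeta=L\cdot O\Big(\frac1m+\frac1r\Big)\le\frac L2 .$$

Let $f(z)=\Omega(-z)/\Omega(0)$. Then $f_0=1$ and $f'=(L-\ell(-z))f$. Suppose that $k<r$ and $0<f_0\le\zeta f_1\le\dots\le\zeta^kf_k$. Comparing coefficients gives
$$(k+1)f_{k+1}\ge Lf_k-\sum_{j=0}^k|\ell_j|f_{k-j}\ge(L-\|\ell\|_\zeta)f_k\ge\frac r\zeta f_k .$$
Hence $\zeta f_{k+1}\ge f_k$. By induction, $f_k>0$ for all $k\le r$. In particular $f_q\ne0$, so $[z^q]\Psi\ne0$. ∎

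## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] A. Rizk and J.-Y. Le Boudec, "A Palm calculus approach to the distribution of the age of information," arXiv:2204.04643, 2022.

[3] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," *IEEE Trans. Inf. Theory*, vol. 66, no. 9, pp. 5712–5728, 2020.

[4] N. Akar and S. Ulukus, "Distribution of age of information in the Erlang loss system," arXiv:2609.39667, 2026.

[5] A. Dadlani, M. S. Kumar, O. Ardakanian, and I. Nikolaidis, "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341, 2026.

[6] A. Cumani, "On the canonical representation of homogeneous Markov processes modelling failure-time distributions," *Microelectronics and Reliability*, vol. 22, no. 3, pp. 583–602, 1982.

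[7] T. M. Apostol, *Introduction to Analytic Number Theory*. Springer, 1976.

[8] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, pp. 1897–1910, 2016.

[9] C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides, "Effect of message transmission path diversity on status age," *IEEE Trans. Inf. Theory*, vol. 62, no. 3, pp. 1360–1374, 2016.

[10] R. D. Yates, "Status updates through networks of parallel servers," in *Proc. IEEE ISIT*, 2018, pp. 2281–2285.

[11] C. A. O'Cinneide, "Phase-type distributions: Open problems and a few properties," *Stochastic Models*, vol. 15, no. 4, pp. 731–757, 1999.

[12] N. Kishore, "The Rayleigh function," *Proc. Amer. Math. Soc.*, vol. 14, pp. 527–533, 1963.

[13] N. Kishore, "The Rayleigh polynomial," *Proc. Amer. Math. Soc.*, vol. 15, pp. 911–917, 1964.
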